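# Conjugate Gradient Methods with Exact Line Search: No Scalar Parameter Attains the Accelerated Convex Rate, but a Diagonal One Does

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best worst-case order of conjugate gradient methods with a scalar parameter and exact line search on convex functions. The error is measured against the distance $R$ from the starting point to a minimizer. For every $N$, we construct one $L$-smooth convex function of $N+4$ variables, a quadratic plus one squared hinge, on which *every* sequence of real parameters leaves an error of at least a constant times $LR^2/N$ after $N$ steps. The parameters may be negative, random, or chosen with full knowledge of the function. For $\nu$-Hölder continuous subgradients, $0\le\nu\le1$, the lower bound has order $N^{-(1+\nu)/2}$, and an explicit scalar rule matches it. A diagonal matrix parameter attains the order $N^{-(1+3\nu)/2}$ with the same line search. Both rules use the constants of the problem class. In this setting, a matrix parameter therefore gives a polynomial improvement for every $\nu>0$.

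*AMS Subject Classification: 90C25, 90C60, 65K05.*

## 1 Introduction

**Conjugate Gradient** (CG) methods are standard tools for large-scale optimization. They search along

$$d_k=-g_k+\beta_kd_{k-1},$$

where $g_k$ is a gradient or, in Wolfe's conjugate subgradient method [19], a subgradient. Much of their development has been a search for good formulas for the scalar $\beta_k$; see the survey [6].

Kimiaei, Babaie-Kafaki and Aminifard [9] recently proposed replacing $\beta_k$ by a sparse matrix. They report better robustness at high accuracy, and they note that the literature offers little analytical reason for such a generalization. This raises a precise question: can a matrix parameter achieve a convergence rate that no scalar parameter can?

The natural test is acceleration. On convex quadratics, CG with exact line search has error $O(LR^2/N^2)$, and Nesterov's method [15] achieves this order on all $L$-smooth convex functions. The known negative results for methods of CG type fall into two groups.

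- The first group concerns particular methods. Nemirovsky and Yudin [14] showed that classical CG formulas need not improve on steepest descent. Das Gupta, Freund, Sun and Taylor [2] obtained worst-case bounds and examples for the Fletcher–Reeves and Polak–Ribière–Polyak formulas with exact line search. Kuruzov, Dorofeev and Gasnikov [10] proved non-acceleration for a class of methods that minimize exactly over subspaces.
- The second group concerns heavy-ball methods whose parameters are fixed before the function is chosen. Goujaud, Taylor and Dieuleveut [5] treat constant parameters. Ma and Zhang [11] treat schedules with nonnegative step sizes and momenta in $[0,1)$.

These results leave open whether some other rule for $\beta_k$ is accelerated. The accelerated CG variant of Karimi and Vavasis [8] avoids this question by switching to Nesterov steps when necessary.

### 1.1 Our Contribution

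We answer the question for exact line search and dimension-free bounds in terms of the initial distance $R$.

- **A lower bound for all scalar parameters.** For each $N$, a single smooth convex function forces an error $\Omega(LR^2/N)$ for all real sequences $(\beta_k)$ simultaneously (Theorem 1). The bound covers every formula, hybridization, restart strategy and randomization. It also covers spectral CG methods and the plane search of Miele and Cantrell [12].
- **Occasional use of older vectors does not suffice.** If the look-back depths beyond $g_k$ and $d_{k-1}$ sum to at most $M$, where $2M+1\le\sqrt N$, the error is still $\Omega\big(LR^2/(N(M+1)^2)\big)$. Acceleration thus requires $M=\Omega(\sqrt N)$.
- **The exact scalar order on every Hölder class.** The best scalar order is $N^{-(1+\nu)/2}$, whereas a diagonal parameter attains $N^{-(1+3\nu)/2}$ (Theorem 2 and Corollary 1). The latter is the classical optimal order for first-order methods [13, 14].

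The lower bound is the main result. Its starting point is the observation of Crowder and Wolfe [1] and Powell [18] that a CG formula can be slow on a quadratic when it inherits an unsuitable direction. Its main tool is a discrete Wronskian, whose behavior reflects the known conformally symplectic structure of momentum iterations [4]. We use it to show that no later choice of scalars repairs the damage within $N$ steps.

The upper bounds adapt known techniques: line searches toward an auxiliary sequence [3, 17], optimistic gradient steps [7], and the treatment of Hölder classes in [16].

### 1.2 Organization of the Study

Section 2 fixes the setting and proves an interpolation inequality. Section 3 establishes the obstruction on a quadratic, and Section 4 derives the lower bound. Section 5 gives the scalar and diagonal rules. Section 6 concludes.

## 2 Preliminaries

### 2.1 Problem Formulation

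Let $\|\cdot\|$ be the Euclidean norm. For $\nu\in[0,1]$ and $L>0$, let $\mathcal F_\nu(L)$ consist of the convex functions $f:\mathbb R^n\to\mathbb R$, in any dimension $n$, that have bounded level sets and satisfy

$$\|g-g'\|\le L\|x-x'\|^\nu\qquad\text{for all } x\ne x',\ g\in\partial f(x),\ g'\in\partial f(x').$$

For $\nu=1$ these functions are $L$-smooth. For $\nu=0$ they are Lipschitz and possibly nonsmooth. We write $x^*$ for a minimizer and $f^*=f(x^*)$.

### 2.2 Scalar Parameters, Matrix Parameters and Excess Memory

**Runs.** A *run* starts from $x_0$ with $g_0\in\partial f(x_0)$ and $d_0=-g_0$. It continues by

$$x_{k+1}=x_k+t_kd_k,\qquad t_k\in\operatorname*{argmin}_{t\in\mathbb R}f(x_k+td_k),\qquad g_{k+1}\in\partial f(x_{k+1}),\quad g_{k+1}^\top d_k=0. \tag{2.1}$$

A subgradient orthogonal to $d_k$ exists by the optimality of $t_k$. The run has a *scalar parameter* if $d_k=-g_k+\beta_kd_{k-1}$ with $\beta_k\in\mathbb R$ for all $k\ge1$. It has a *diagonal parameter* if $d_k=-g_k+B_kd_{k-1}$ with diagonal matrices $B_k$.

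**Excess memory.** A run of $N$ steps has *excess memory at most* $M$ if

$$d_k\in\operatorname{span}\{g_k,\dots,g_{k-m_k},\ d_{k-1},\dots,d_{k-1-m_k}\},\qquad 1\le k<N, \tag{2.2}$$

for some integers $0\le m_k\le k-1$ with $\sum_km_k\le M$. Every run with a scalar parameter has excess memory zero. Nothing is assumed about how the coefficients in (2.2) are chosen.

### 2.3 An Interpolation Inequality

The next lemma is a discrete form of Bernstein's classical inequality.

**Lemma 1.** *Let $m\ge0$ be an integer, $K=2m+1$, and $\sigma_j=\sin\frac{(2j+1)\pi}{2K}$ for $0\le j\le m$. Then $1/K\le\sigma_j\le1$. Moreover, there are weights $w_j>0$ with $\sum_jw_j=1$ such that*

$$|p(\lambda)|\le K\sum_{j=0}^m w_j\sigma_j\,|p(\sigma_j^2)| \tag{2.3}$$

*for every polynomial $p$ of degree at most $m$ and every $\lambda\in[0,K^{-2}]$.*

*Proof.* The nodes increase with $j$, and $\sigma_0\ge1/K$ because $\sin\varphi\ge2\varphi/\pi$ on $[0,\pi/2]$. Consider the Lagrange polynomials

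$$\ell_j(\lambda)=\prod_{i\ne j}\frac{\sigma_i^2-\lambda}{\sigma_i^2-\sigma_j^2}.$$

The number $\ell_j(0)$ has sign $(-1)^j$, and $|\ell_j(\lambda)|\le|\ell_j(0)|$ for $0\le\lambda\le K^{-2}$.

There is a polynomial $S$ of degree $m$ with $S(\sin^2\varphi)=\sin(K\varphi)/\sin\varphi$. It satisfies $S(0)=K$ and $S(\sigma_j^2)=(-1)^j/\sigma_j$. Interpolating $S$ gives $K=\sum_j|\ell_j(0)|/\sigma_j$. Set $w_j=|\ell_j(0)|/(K\sigma_j)$. Then (2.3) follows from $p(\lambda)=\sum_j\ell_j(\lambda)p(\sigma_j^2)$. ∎

## 3 The Wronskian Obstruction on a Quadratic

In this section, $H$ is positive definite, $\|x\|_H^2=x^\top Hx$, and $y,z$ are distinct points. We call $x_1,\dots,x_k$ an *$M$-sequence* if there are directions $d_0,\dots,d_{k-1}$ such that:

- $x_1$ lies on the line through $y$ and $z$, and $d_0$ is a multiple of $y-z$;
- $x_{i+1}=x_i+t_id_i$ for $1\le i<k$, with arbitrary real $t_i$;
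- the directions satisfy (2.2) with $g_i=Hx_i$ and $\sum_im_i\le M$.

### 3.1 The Degree of the Wronskian

**Lemma 2.** *For every $M$-sequence there are polynomials $P_i,Q_i$ of degree at most $i-1$ such that*

$$x_i=P_i(H)y+Q_i(H)z,\qquad P_i(0)+Q_i(0)=1,$$

*and such that each Wronskian $W_i=P_iQ_{i+1}-Q_iP_{i+1}$ has degree at most $M$.*

*Proof.* Write $x_1=(1-\tau)y+\tau z$ and $d_0=\gamma(y-z)$. We run the same recursion on pairs of polynomials in $\lambda$. Put $X_1=(1-\tau,\tau)$, $D_0=(\gamma,-\gamma)$, and

$$D_j=\sum_{l=j-m_j}^{j}a_{jl}\,\lambda X_l+\sum_{l=j-1-m_j}^{j-1}b_{jl}D_l,\qquad X_{j+1}=X_j+t_jD_j,$$

where $a_{jl},b_{jl}$ are coefficients of $d_j$ in (2.2). Let $(P_i,Q_i)=X_i$. By induction, $X_i$ represents $x_i$ and has degree at most $i-1$. Likewise, the entries of $X_i(0)$ sum to one and those of $D_i(0)$ sum to zero.

Let $[U,V]$ denote the determinant of two pairs, so that $W_j=t_j[X_j,D_j]$. If $M=0$, then

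$$[X_j,D_j]=b_{j,j-1}[X_j,D_{j-1}],\qquad [X_{j+1},D_j]=[X_j,D_j].$$

Hence all these determinants are constants, which settles the scalar case.

For general $M$, let $\mathcal L_j$ be the real span of $X_{j+1}$ and $D_j$. For $j\ge1$ it is also the span of $X_j$ and $D_j$, so $X_j\in\mathcal L_{j-1}\cap\mathcal L_j$. Put $M_0=0$ and $M_j=m_1+\dots+m_j$. We claim that

$$\deg[U,V]\le M_j+j-i\qquad\text{for } U\in\mathcal L_i,\ V\in\mathcal L_j,\ 0\le i\le j. \tag{3.1}$$

This is clear for $j=0$. Assume it up to $j-1$, and take $U\in\mathcal L_i$ with $i\le j-1$. The terms of $D_j$ are of three types.

1. For a term $D_l$, we have $\deg[U,D_l]\le M_{j-1}+|l-i|\le M_{j-1}+\max\{m_j,\,j-1-i\}$.
2. For a term $\lambda X_l$ with $l\le i$, the inclusion $X_l\in\mathcal L_l$ gives $\deg[U,\lambda X_l]\le1+M_{j-1}+i-l\le M_j$.
3. For a term $\lambda X_l$ with $l>i$, the inclusion $X_l\in\mathcal L_{l-1}$ gives $\deg[U,\lambda X_l]\le M_{j-1}+j-i$.

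Together with $X_j\in\mathcal L_{j-1}$, this proves (3.1) for $i<j$.

For $i=j$, it suffices to bound the degree of $[X_j,D_j]$. Apply the three estimates to $U=X_j\in\mathcal L_{j-1}$. Terms of the first two types give degree at most $M_j$. The only term of the third type gives $[X_j,\lambda X_j]=0$. This proves (3.1), and hence $\deg W_j\le M$. ∎

### 3.2 The Hard Quadratic

Fix integers $N\ge1$ and $M\ge0$ with $2M+1\le\sqrt N$, and put

$$K=2M+1,\qquad \hat K=2N+1,\qquad \rho=12K\sqrt N,\qquad \varepsilon=(60\hat K)^{-2}.$$

Let $(\sigma_j,w_j)_{j=0}^M$ and $(\hat\sigma_j,\hat w_j)_{j=0}^N$ be the nodes and weights of Lemma 1 for $m=M$ and $m=N$. Split $\mathbb R^{N+2M+4}$ into blocks of sizes $1$, $M+1$, $M+1$ and $N+1$, and define

$$
\begin{aligned}
H&=\operatorname{diag}\big(\varepsilon,\ (\sigma_j^2)_j,\ (\sigma_j^2)_j,\ (\hat\sigma_j^2)_j\big),\\
y&=\big(\varepsilon^{-1/2},\ (\sqrt{w_j}/\sigma_j)_j,\ 0,\ (\sqrt{\hat w_j}/\hat\sigma_j)_j\big),\\
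z&=\big(0,\ 0,\ (\rho\sqrt{w_j})_j,\ 0\big).
\end{aligned}
$$

Then $\varepsilon I\preceq H\preceq I$, the vectors $y$ and $z$ have disjoint supports, and

$$\|y\|_H^2=3,\qquad \|z\|=\rho,\qquad \|z\|_H^2\ge\rho^2/K^2\ge144,\qquad \|y\|\ge60\hat K\ge10\rho. \tag{3.2}$$

The level sets of $\|\cdot\|_H$ are long, thin ellipsoids. The two middle blocks form planes on which $H$ is a multiple of the identity. A method can try to advance along the long axis in two ways. If it uses the inherited direction $d_0$, it must sweep out area in these planes, which is expensive. If it uses new gradients instead, the last block prevents appreciable progress within $N$ steps.

**Proposition 1.** *Let $x_1,\dots,x_k$ be an $M$-sequence with $k\le N$, and suppose that*

$$\|x_i\|_H^2\le3\quad(1\le i\le k),\qquad \sum_{i=1}^{k-1}\|x_{i+1}-x_i\|_H\le\sqrt{3N}. \tag{3.3}$$

*Then $\|x_k\|_H\ge0.7$ and $y^\top x_k\ge0$.*

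*Proof.* By Lemma 2,

$$H^{1/2}x_i=\Big(P_i(\varepsilon),\ \big(\sqrt{w_j}P_i(\sigma_j^2)\big)_j,\ \big(\rho\sqrt{w_j}\,\sigma_jQ_i(\sigma_j^2)\big)_j,\ \big(\sqrt{\hat w_j}P_i(\hat\sigma_j^2)\big)_j\Big). \tag{3.4}$$

**(i) The value $P_k(0)$ stays large.** Let $u_{ij}\in\mathbb R^2$ consist of the $j$th entries of the two middle blocks of (3.4). Then

$$\rho\, w_j\sigma_jW_i(\sigma_j^2)=\det(u_{ij},u_{i+1,j})=\det(u_{ij},u_{i+1,j}-u_{ij}).$$

Since $Q_i(0)=1-P_i(0)$, we also have $W_i(0)=P_i(0)-P_{i+1}(0)$. The degree of $W_i$ is at most $M$. Lemma 1 and the Cauchy–Schwarz inequality therefore give

$$|P_i(0)-P_{i+1}(0)|\le\frac K\r\sum_j\|u_{ij}\|\,\|u_{i+1,j}-u_{ij}\|\le\frac K\r\,\|x_i\|_H\,\|x_{i+1}-x_i\|_H .$$

By (3.3), these increments sum to at most $3K\sqrt N/\rho=1/4$.

Write $x_1=(1-\tau)y+\tau z$. The condition $3(1-\tau)^2+\tau^2\|z\|_H^2\le3$ implies $0\le\tau\le6/(3+\|z\|_H^2)\le2/49$. Thus

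$$P_k(0)\ge1-\tfrac2{49}-\tfrac14>0.709 .$$

**(ii) The value $P_k(\varepsilon)$ stays large.** By (3.3), (3.4) and the Cauchy–Schwarz inequality,

$$\sum_jw_j|P_k(\sigma_j^2)|\le\sqrt3,\qquad \sum_j\hat w_j|P_k(\hat\sigma_j^2)|\le\sqrt3. \tag{3.5}$$

Apply Lemma 1 with $m=N$ to the polynomial $(P_k(\lambda)-P_k(0))/\lambda$ at $\lambda=\varepsilon$. Using $\hat\sigma_j\ge1/\hat K$, we obtain

$$|P_k(\varepsilon)-P_k(0)|\le\varepsilon\hat K\sum_j\frac{\hat w_j}{\hat\sigma_j}\,|P_k(\hat\sigma_j^2)-P_k(0)|\le\frac{\sqrt3+P_k(0)}{3600}.$$

Hence $P_k(\varepsilon)\ge0.7$, and (3.4) gives $\|x_k\|_H\ge0.7$.

**(iii) The sign of $y^\top x_k$.** By (3.5) and $K\le\hat K$,

$$y^\top x_k=\frac{P_k(\varepsilon)}\varepsilon+\sum_j\frac{w_jP_k(\sigma_j^2)}{\sigma_j^2}+\sum_j\frac{\hat w_jP_k(\hat\sigma_j^2)}{\hat\sigma_j^2}\ge(2520-2\sqrt3)\hat K^2>0.\qquad ∎$$

## 4 A Lower Bound for All Scalar Parameters

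A run begins along the negative gradient, so we still have to force it onto the line through $y$ and $z$. One hinge term does this. Proposition 1 then shows that the hinge is never active again.

**Theorem 1 (Lower bound).** *Let $\nu\in[0,1]$ and $L,R>0$. Let $N\ge1$ and $M\ge0$ be integers with $2M+1\le\sqrt N$. There are a function $f\in\mathcal F_\nu(L)$ on $\mathbb R^{N+2M+4}$, with unique minimizer $x^*$, and a point $x_0$ with $\|x_0-x^*\|=R$, such that every run (2.1) from $x_0$ with excess memory at most $M$ satisfies*

$$f(x_N)-f^*\ \ge\ \frac L3\left(\frac{R}{90\,(2M+1)\sqrt N}\right)^{1+\nu}. \tag{4.1}$$

*In particular, (4.1) holds with $M=0$ for every sequence of real scalar parameters. For $\nu=1$, the function is a positive definite quadratic plus one squared hinge.*

*Proof.* We use the data of Section 3.2 and rescale at the end.

**(i) The starting point and the hinge.** Let $\eta=\rho/\|y\|$, so that $\eta\le0.1$ by (3.2). Define

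$$x_0=(1+\eta)z-\eta y,\qquad q=4\eta(z-y)-Hx_0 .$$

The point $x_0$ lies on the line through $y$ and $z$. These two vectors have disjoint supports, and $\rho\ge12$, so

$$\|x_0\|^2=(1+\eta)^2\rho^2+\rho^2\le(1.5\rho)^2,\qquad \|x_0\|_H^2\le1.21\rho^2+0.03\le1.25\rho^2 .$$

In particular, $\|Hx_0\|\le\|x_0\|_H\le1.12\rho$. It follows that

$$\|q\|\le4\rho\sqrt{1+\eta^2}+1.12\rho\le5.14\rho,\qquad q^\top x_0\ge4\eta^2\|y\|^2-\|x_0\|_H^2\ge2.75\rho^2 .$$

Consider the half-ellipsoid

$$E=\{x:\ \|x\|_H^2\le3,\ y^\top x\ge0\}.$$

For $x\in E$, we have $z^\top x\le\|H^{-1/2}z\|\,\|x\|_H\le\sqrt3K\rho$. Since $1\le K\le\rho/12$,

$$q^\top x\le4\eta\,z^\top x+\|x_0\|_H\|x\|_H\le1.52\sqrt3\,K\rho\le0.22\rho^2 .$$

Put $\omega=\rho\sqrt{2.5}$ and

$$h(x)=\omega+\frac{q^\top(x-x_0)}{\omega}.$$

Then $h(x_0)=\omega$. On $E$, we have $\omega h\le(2.5+0.22-2.75)\rho^2<0$.

**(ii) The function.** With $h_+=\max\{h,0\}$, define

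$$\Phi(x)=\big(\|x\|_H^2+h_+(x)^2\big)^{1/2},\qquad f=\frac{\Phi^{1+\nu}}{1+\nu}.$$

The function $\Phi$ is the Euclidean norm of a pair of nonnegative convex functions. Hence $\Phi$ and $f$ are convex. Since $\Phi\ge\|\cdot\|_H$ and $0\in E$, the level sets are bounded and the unique minimizer is $x^*=0$, with $f^*=0$.

Let $U(x)=(H^{1/2}x,\,h_+(x))$, and let $A$ be $H^{1/2}$ with the row $q^\top/\omega$ appended. Then $\|A\|^2\le1+5.14^2/2.5\le3.5^2$, the map $U$ is $3.5$-Lipschitz, and

$$\nabla f(x)=A^\top\big(\|U(x)\|^{\nu-1}U(x)\big)\qquad(x\ne0).$$

For $\nu>0$, we use the standard inequality

$$\big\|\,\|u\|^{\nu-1}u-\|v\|^{\nu-1}v\,\big\|\le2^{1-\nu}\|u-v\|^\nu .$$

To verify it, fix the two norms and square both sides. The left side is affine in the cosine of the angle between $u$ and $v$, and the right side is concave. So it suffices to check parallel and antiparallel vectors, where the inequality follows from the concavity of $s\mapsto s^\nu$.

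Consequently, $f\in\mathcal F_\nu(L_0)$ with $L_0=2^{1-\nu}\,3.5^{1+\nu}$. This also holds for $\nu=0$, because $\Phi$ is $3.5$-Lipschitz.

**(iii) Every run stays in $E$.** The gradient of $\Phi^2/2$ at $x_0$ is $Hx_0+q=4\eta(z-y)$. Thus the first search line is the line through $y$ and $z$.

Fix a run with excess memory at most $M$. We prove by induction on $k=1,\dots,N$ that $x_k$ minimizes $\|\cdot\|_H$ on $x_{k-1}+\mathbb Rd_{k-1}$, that $x_k\in E$, and that $\|x_k\|_H\ge0.7$.

Assume these statements for $1\le i<k$. Since $h(x_i)<0$, each of these $g_i$ is a positive multiple of $Hx_i$. Let $\tilde x_k$ be the unique minimizer of $\|\cdot\|_H$ on $x_{k-1}+\mathbb Rd_{k-1}$, and put $\tilde x_i=x_i$ for $1\le i<k$. Then $\tilde x_1,\dots,\tilde x_k$ is an $M$-sequence.

The first line contains $y$, so $\|\tilde x_1\|_H^2\le3$. Exact minimization gives

$$\|\tilde x_i\|_H^2-\|\tilde x_{i+1}\|_H^2=\|\tilde x_{i+1}-\tilde x_i\|_H^2\qquad(1\le i<k).$$

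Thus the norms are nonincreasing, and the squared step lengths sum to at most $3$. By the Cauchy–Schwarz inequality, (3.3) holds. Proposition 1 yields $\tilde x_k\in E$ and $\|\tilde x_k\|_H\ge0.7$.

Now $\Phi\ge\|\cdot\|_H$ everywhere, with equality at $\tilde x_k$. Therefore $\tilde x_k$ is also the unique minimizer of $f$ on this line, and $x_k=\tilde x_k$. This completes the induction.

**(iv) Scaling.** We have $\|x_0\|\le18K\sqrt N$ and $(1+\nu)2^{1-\nu}\le(1+\nu)(2-\nu)\le3$. Hence

$$\frac{f(x_N)-f^*}{L_0\|x_0\|^{1+\nu}}\ge\frac13\left(\frac{0.7}{3.5\cdot18K\sqrt N}\right)^{1+\nu}=\frac13\big(90K\sqrt N\big)^{-(1+\nu)}.$$

Multiplying $f$ by a positive constant and dilating the variables preserves this ratio. These operations also carry runs to runs with the same excess memory. They produce any prescribed $L$ and $R$, which proves (4.1). ∎

**Remark 1 (Regularity).** For $\nu=1$, the function is strongly convex with condition number $O(N^2)$. It can also be made $C^\infty$, at the cost of a factor two in (4.1). Replace $h_+^2/2$ by $\psi(h)$, where $\psi$ is smooth, vanishes on $(-\infty,0]$, and satisfies $\psi'(\omega)=\omega$ and $0\le\psi''\le2$. The argument in step (iii) still applies.

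**Remark 2 (Inexact later steps).** Let $\nu=1$, and use the unscaled function. Suppose only that the first step achieves $f(x_1)\le f(y)$, and that each later step $s$ satisfies the Armijo condition

$$f(x_k+s)\le f(x_k)+c_1g_k^\top s,\qquad 0<c_1<1.$$

If $x_k\in E$, the same condition holds for the minorant $\frac12\|\cdot\|_H^2$. It implies $\|x_k\|_H^2-\|x_k+s\|_H^2\ge c_1\|s\|_H^2$. By induction, (3.3) holds and the iterates stay in $E$ for the first $\lfloor c_1N\rfloor$ steps. The error of these iterates is therefore at least the right side of (4.1).

**Remark 3 (Scope).** The construction relies on a long first step. For $M=0$, that step ends at a distance of order $\sqrt N R$ from the minimizer. Theorem 1 therefore does not cover line searches that cut this step short. It also does not settle rates expressed through the diameter of the initial level set, or the linear rate on strongly convex functions.

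## 5 Matching Scalar and Accelerated Diagonal Rules

Both rules keep an auxiliary point on the search line. The switch $\vartheta=0$ gives the scalar rule, and $\vartheta=1$ gives the diagonal rule. Throughout this section, $f\in\mathcal F_\nu(L)$, $\|x_0-x^*\|\le R$, and $\Delta_k=f(x_k)-f^*$.

> **Algorithm 1.**
>
> **Input:** $x_0$, $N$, $R>0$, weights $a_1,\dots,a_N>0$, and $\vartheta\in\{0,1\}$.
>
> 1. Set $d_0=-g_0$ and $p_1=x_0$, and compute $x_1,g_1$ by (2.1).
> 2. For $k=1,\dots,N-1$, set
> $$p_{k+1}=p_k-a_kg_k+e_kd_{k-1},\qquad d_k=\frac{p_{k+1}-\vartheta a_{k+1}g_k-x_k}{a_k+\vartheta a_{k+1}},$$
> and compute $x_{k+1},g_{k+1}$ by (2.1).
> 3. Return $x_N$. If some $g_k=0$, stop earlier and return $x_k$.

For $\vartheta=0$, take $e_k=0$. For $\vartheta=1$, the number $e_k$ only prevents accidental zero entries. Choose it so that $d_k$ is nonzero in every coordinate where $d_{k-1}$ is nonzero, and so that $\delta_k=\|e_kd_{k-1}\|$ satisfies

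$$2\delta_k\big(\|p_k-a_kg_k-x_0\|+R\big)+\delta_k^2\le\frac{R^2}{40N}. \tag{5.1}$$

The first requirement excludes finitely many values, and the second holds near zero. Hence such an $e_k$ exists.

**Proposition 2 (Form of the directions).** *Algorithm 1 generates a run with a scalar parameter if $\vartheta=0$, and with a diagonal parameter if $\vartheta=1$. In both cases,*

$$p_k-\vartheta a_kg_{k-1}\in x_k+\mathbb Rd_{k-1}\qquad(k\ge1). \tag{5.2}$$

*Proof.* For $k=1$, the left side of (5.2) is $x_0+\vartheta a_1d_0$. For $k>1$, it lies on $x_{k-1}+\mathbb Rd_{k-1}$ by the definition of $d_{k-1}$. This proves (5.2). Substitution into the definition of $d_k$ gives

$$d_k=-g_k+\beta_kd_{k-1}+\frac{\vartheta a_k}{a_k+\vartheta a_{k+1}}\,g_{k-1} \tag{5.3}$$

for some real $\beta_k$. This settles the case $\vartheta=0$.

Let $\vartheta=1$. Suppose that $\operatorname{supp}g_{k-1}\subseteq\operatorname{supp}d_{k-1}$, which is true for $k=1$. By (5.3), the vector $d_k+g_k$ is supported in $\operatorname{supp}d_{k-1}$. It therefore equals $B_kd_{k-1}$ for a diagonal matrix $B_k$. On this support, $d_k$ has no zero entry, and outside it, $d_k=-g_k$. Hence $\operatorname{supp}g_k\subseteq\operatorname{supp}d_k$, and the induction continues. ∎

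The entries of $B_k$ are not restricted in sign or size. Each iteration uses one exact line search, one subgradient and a fixed number of stored vectors.

**Lemma 3.** *Let $g\in\partial f(x)$, $g'\in\partial f(x')$, and $D=f(x)-f(x')-g'^\top(x-x')$. Then, for every $r>0$,*

$$\|g-g'\|^2\le4Lr^{\nu-1}D+4L^2r^{2\nu}.$$

*Proof.* Put $\gamma=\|g-g'\|$. Since $D\ge0$, we may assume $\gamma>2Lr^\nu$. Let $u=(g-g')/\gamma$ and $s=\gamma r^{1-\nu}/(2L)$, so that $s>r$. Convexity and the Hölder condition give

$$f(x')+g'^\top(x-su-x')\le f(x-su)\le f(x)-s\,g^\top u+Ls^{1+\nu}.$$

Thus $s\gamma\le D+Ls^{1+\nu}$. Moreover, $Ls^{1+\nu}\le Ls^2r^{\nu-1}=s\gamma/2$. Hence $s\gamma\le2D$, that is, $\gamma^2\le4Lr^{\nu-1}D$. ∎

**Theorem 2 (Upper bounds).** *Let $\nu\in[0,1]$, $f\in\mathcal F_\nu(L)$ and $\|x_0-x^*\|\le R$. Unless it stops earlier at a minimizer, Algorithm 1 has the following properties.*

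*(i) If $\vartheta=0$, $r=RN^{-1/2}$ and $a_k=r^{1-\nu}/(4L)$, then*

$$\Delta_N\le5LR^{1+\nu}N^{-(1+\nu)/2}.$$

*(ii) If $\vartheta=1$, $r=RN^{-3/2}$ and $a_k=k\,r^{1-\nu}/(12L)$, then*

$$\Delta_N\le26LR^{1+\nu}N^{-(1+3\nu)/2}.$$

*Proof.* By (5.2), the orthogonality in (2.1) and convexity,

$$g_k^\top(p_k-x^*)=g_k^\top(x_k-x^*)+\vartheta a_kg_k^\top g_{k-1}\ge\Delta_k+\vartheta a_kg_k^\top g_{k-1}.$$

Expanding the square gives

$$\|p_k-a_kg_k-x^*\|^2\le\|p_k-x^*\|^2-2a_k\Delta_k+a_k^2\|g_k-\vartheta g_{k-1}\|^2 .$$

By (5.1), adding $e_kd_{k-1}$ increases the squared distance to $x^*$ by at most $\vartheta R^2/(40N)$. Summation yields

$$2\sum_{k=1}^Na_k\Delta_k\le\Big(1+\frac\vartheta{40}\Big)R^2+\sum_{k=1}^Na_k^2\|g_k-\vartheta g_{k-1}\|^2. \tag{5.4}$$

The errors $\Delta_k$ are nonincreasing because the line search is exact.

**(i)** Write $a=r^{1-\nu}/(4L)$. Lemma 3 with $x'=x^*$ and $g'=0$ gives $a^2\|g_k\|^2\le a\Delta_k+r^2/4$. By (5.4),

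$$aN\Delta_N\le R^2+Nr^2/4=5R^2/4,$$

which is the first bound.

**(ii)** Write $a_k=ck$ with $c=r^{1-\nu}/(12L)$. Apply Lemma 3 with $x=x_{k-1}$ and $x'=x_k$. By (2.1), we have $D=\Delta_{k-1}-\Delta_k$, so

$$a_k^2\|g_k-g_{k-1}\|^2\le\frac c3\,k^2(\Delta_{k-1}-\Delta_k)+\frac{k^2r^2}{36}.$$

Summation by parts gives $\sum_{k=1}^Nk^2(\Delta_{k-1}-\Delta_k)\le\Delta_0+3\sum_{k=1}^Nk\Delta_k$. Since $\Delta_0\le LR^{1+\nu}$ and $r\le R$, we have $c\Delta_0/3\le R^2/36$. Also, $\sum_{k=1}^Nk^2r^2\le R^2$. Thus (5.4) implies

$$\frac{cN^2}2\,\Delta_N\le c\sum_{k=1}^Nk\Delta_k\le\Big(1+\frac1{40}+\frac1{18}\Big)R^2\le\frac{13}{12}R^2 .$$

Substituting $c$ and $r$ gives the second bound. ∎

**Corollary 1 (Scalar versus diagonal parameters).** *Consider runs (2.1) on $\mathcal F_\nu(L)$ with $\|x_0-x^*\|\le R$, in unrestricted dimension, and let the rules depend on $\nu,L,R$ and $N$. The smallest worst-case error of a scalar rule after $N$ steps is*

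$$\Theta\big(LR^{1+\nu}N^{-(1+\nu)/2}\big),$$

*with absolute constants. This order is unchanged if the rule is randomized or knows $f$ completely. A diagonal rule has worst-case error $O\big(LR^{1+\nu}N^{-(1+3\nu)/2}\big)$.*

*Proof.* Combine Theorem 1 for $M=0$ with Proposition 2 and Theorem 2. The function in Theorem 1 does not depend on the parameters, so the bound applies to every realization of every scalar rule. ∎

## 6 Conclusions

With exact line search, and with the error measured against the initial distance, no scalar CG rule has a better dimension-free order than $1/N$ on smooth convex functions. The obstruction lies in the two-term recurrence itself, since it persists when the function is known in full. A diagonal parameter attains the order $1/N^2$.

This supplies an analytical reason for the matrix parameters proposed in [9], although the diagonal rule used here differs from the tridiagonal rule of that work. The gain is of order $N^\nu$ on the Hölder scale. For merely Lipschitz convex functions, a scalar parameter already attains the optimal order $N^{-1/2}$.

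Two questions are not resolved here. The first is the best linear rate of arbitrary real scalar parameters on strongly convex functions. The second is the excess memory needed for acceleration, which Theorem 1 and (5.3) place between the orders $\sqrt N$ and $N$.
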